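# Can Vision Transformers Perform Convolution with Three Heads?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention layer acting on square image patches needs nine heads to express convolution. Is this a property of convolution, or of the square? We prove that it is a property of the square. Cut a $(K-1)\times(K-1)$ corner off a $P\times P$ patch and attach two copies of it elsewhere. Three heads then express every $K\times K$ convolution, up to a fixed translation of the output. The new patch has $P^2+(K-1)^2$ pixels, and no smaller patch of any shape works, even approximately and even with content-dependent attention. In $n$ dimensions the optimal number of heads is $n+1$, against $3^n$ for centered convolution on cubes. Two heads never express convolution on images exactly, yet they approximate it arbitrarily well in every dimension. For images, we determine the overlap required by every number of heads up to absolute constants, with and without the translation.

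## 1 Introduction

The Vision Transformer (ViT) cuts an image into $P\times P$ squares and treats each square as a token (Dosovitskiy et al., 2021). Later architectures shift their windows between layers (Liu et al., 2021) or let patches overlap (Wang et al., 2022). How to cut the image is therefore a design choice.

The theory comparing attention with convolution has kept this choice fixed. Cordonnier et al. (2020) expressed a $K\times K$ convolution with $K^2$ heads when tokens are pixels. Li, Chen, He and Hsieh (2021) showed that nine heads are necessary and sufficient when tokens are large squares. Four of their nine heads serve only to fetch a few pixels from diagonal neighbours. This suggests a question:

> *Which patches let self-attention perform convolution with the fewest heads?*

We require the output to be cut into the same patches as the input, so that layers can be stacked. Adding a margin to the square then does not remove the need to communicate, because the margin must be recomputed too.

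Table 1 gives the answer for images. The *overlap* is the number of pixels per patch in excess of $P^2$, at stride $P$. The *centered* setting is that of Li et al. The *shifted* setting allows a fixed translation of the output.

**Table 1.** Least overlap over all patch shapes, for $k=K-1$ and $P\ge 2k$. All implied constants are absolute.

| Heads | Shifted, exact | Shifted, approximate | Centered, exact | Centered, approximate |
|---|---|---|---|---|
| 7 or more | $0$ | $0$ | $0$ | $0$ |
| 5 or 6 | $0$ | $0$ | $\Theta(k^2)$ | $\Theta(k^2)$ |
| 4 | $0$ | $0$ | $\Theta(kP)$ | $\Theta(kP)$ |
| 3 | exactly $k^2$ | exactly $k^2$ | $\Theta(P^2)$ | $\Theta(kP)$ |
| 2 | impossible | $\Theta(kP)$ | impossible | $\Theta(kP)$ |
| 1 | impossible | impossible | impossible | impossible |

Our contributions are as follows.

- We construct patches with vanishing relative overlap on which $n+1$ heads express every $n$-dimensional convolution, and others on which two heads approximate it.
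- We prove matching lower bounds over all patch shapes. For example, at stride 16, three heads can perform $3\times3$ convolution with 260-pixel patches and cannot with 259.
- We show that in the centered setting the best non-overlapping patch needs seven heads, and we find the cost of each further reduction.

## 2 Preliminaries

Intervals denote sets of integers, sums of sets are Minkowski sums, and $e_i$ is the $i$-th unit vector. Throughout, $n\ge2$, $2\le K\le P$, $k=K-1$ and $B=[0,P)^n$.

### 2.1 Convolutional layers

An image is a map $X:\mathbb Z^n\to\mathbb R^C$. A convolution with window $Q=t+[0,k]^n$, where $t\in\mathbb Z^n$, is given by

$$\mathrm{Conv}(X)(y)=\sum_{q\in Q}V_qX(y+q),\qquad V_q\in\mathbb R^{C'\times C}.$$

Changing $t$ only translates the output. In the **shifted setting** we may choose $t$. The choice $t=0$ is the usual indexing of an unpadded convolution. In the **centered setting**, $k=2r$ and $Q=[-r,r]^n$.

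### 2.2 Vision Transformers with general patches

**Patch input.** A *patch* is a finite set $D\subset\mathbb Z^n$ with $D+P\mathbb Z^n=\mathbb Z^n$. It need not be connected. Its *overlap* is $\omega(D)=|D|-P^n$. Token $j\in\mathbb Z^n$ is $x_j=(X(p+Pj))_{p\in D}$.

**Multi-head self-attention (MHSA) layer.** A layer with $H$ heads and relative positional encoding computes

$$\mathrm{MHSA}(x)_i=\sum_{h=1}^H\sum_{j\in J}\alpha_h(i,j)\,W_hx_{i+j},\qquad \alpha_h(i,\cdot)=\operatorname*{softmax}_{j\in J}\big(x_i^\top M_hx_{i+j}+b_h(j)\big).$$

The finite set $J$ may be arbitrarily large. The query-key matrices $M_h$ and value-output matrices $W_h$ are unrestricted, so heads have full width, as in Li et al. We allow masks $b_h(j)=-\infty$, which they obtain as a limit.

**Expression and approximation.** We say that $H$ heads *express convolution on $D$* if, for all channel numbers and every kernel, some layer maps the tokens of every $X$ to the tokens of $\mathrm{Conv}(X)$. They *approximate convolution on $D$* if this can be done with arbitrarily small entrywise error, uniformly over images whose entries have absolute value at most 1.

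**Polynomial notation.** We identify the functional $X\mapsto X(y)$ on one-channel images with the Laurent monomial $w^y=w_1^{y_1}\cdots w_n^{y_n}$, and put $z_i=w_i^P$. The attention weights of head $h$ at token 0 become $a_h=\sum_j\alpha_h(0,j)z^j$. The *box filter*, in which every $V_q$ is the identity, acts as multiplication by $f=\sum_{q\in Q}w^q$. Since $K\le P$, the exponents of $f$ lie in distinct residue classes modulo $P\mathbb Z^n$.

## 3 Expressing convolution with few heads

This section treats the shifted setting. We first give the constructions and then show that they are optimal.

### 3.1 An MHSA layer with suitable patches needs only three heads

**Theorem 1.** *Let $n=2$, $P\ge2k$, $Q=[0,k]^2$ and $\Gamma=[0,k)^2$. Three heads express convolution on*

$$D=(B\setminus\Gamma)\cup(\Gamma+Pe_1)\cup(\Gamma+Pe_2),$$

*which is a patch of overlap $k^2$.*

For $P=6$ and $K=3$ the patch looks as follows.

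```
■ ■
■ ■
■ ■ ■ ■ ■ ■
■ ■ ■ ■ ■ ■
■ ■ ■ ■ ■ ■
■ ■ ■ ■ ■ ■
    ■ ■ ■ ■ ■ ■
    ■ ■ ■ ■ ■ ■
```

We use the gathering argument of Cordonnier et al. and Li et al., stated for a general patch.

**Lemma 2.** *If $D+Q\subseteq D+PS$ for a finite set $S\subset\mathbb Z^n$, then $|S|$ heads express convolution on $D$.*

**Proof.** For each $s\in S$, let one head attend only to offset $s$. At token $i$ the heads together see every pixel of $Pi+D+Q$. The desired output is a linear function of these pixels that does not depend on $i$. Its blocks are the matrices $W_h$. ∎

**Proof of Theorem 1.** Let $U=D+P\{0,e_1,e_2\}$. The corner missing from $D+Pe_i$ is supplied by $D$. Hence $U$ contains

$$B\setminus\Gamma,\qquad B+Pe_1,\qquad B+Pe_2,\qquad \Gamma+P(e_1+e_2).$$

These sets cover $[0,P+k)^2\setminus\Gamma$, which contains $(B\setminus\Gamma)+Q$. For the attached corners,

$$\Gamma+Pe_i+Q=[0,2k)^2+Pe_i\subseteq B+Pe_i.$$

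Thus $D+Q\subseteq U$, and Lemma 2 applies. ∎

**Remark on the square.** With this window, Lemma 2 applies to $B$ with $S=\{0,1\}^n$. Shifting alone therefore reduces the count from $3^n$ to $2^n$. Changing the shape makes the count linear in $n$.

**Theorem 3.** *Let $P\ge nk$ and $Q=[0,k]^n$. There is a patch of overlap $O_n(k^2P^{n-2})$ on which $n+1$ heads express convolution.*

**Proof.** For $I\subseteq\{1,\dots,n\}$, let $B_I$ be the box

$$0\le x_i<|I|k\quad(i\in I),\qquad 0\le x_i<P+|I|k\quad(i\notin I),$$

and let $D$ be the union of these boxes. We have $B_\emptyset=B$, and the box with $|I|=n$ lies inside $B$.

Take $y\in B_I+Q$ with $|I|<n$. If $y_j\ge P$ for some $j\notin I$, then $y-Pe_j\in B_{I\cup\{j\}}$. Otherwise $y\in B$, because $(|I|+1)k\le P$. So Lemma 2 applies with $S=\{0,e_1,\dots,e_n\}$.

A point of $D\setminus B$ has one coordinate in $[0,nk)$, another in $[P,P+nk)$, and the rest in $[0,2P)$. Hence $\omega(D)\le n^4k^2(2P)^{n-2}$. ∎

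**Remark on deep networks.** Pointwise activations commute with translations and with cutting into patches. A stack of stride-one convolutions and activations is therefore reproduced, up to one translation, by a stack of these attention layers and the same activations.

Fewer heads suffice if an arbitrarily small error is allowed.

**Theorem 4.** *For any window $Q\subseteq[-k,k]^n$, there is a patch of overlap $O_n(kP^{n-1})$ on which two heads approximate convolution.*

One head reads the query token. The other reads a sequence of tokens with weights proportional to $\varepsilon,\varepsilon^2,\dots$. Where patches overlap, the query already knows the leading terms of this sum and can subtract them. Different coordinates of a single head thus deliver pixels from different tokens. The proof is in Appendix A.1.

### 3.2 An MHSA layer with fewer heads or less overlap cannot perform convolution

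#### 3.2.1 The number of heads

The first lower bound holds beyond patches. A *linear embedding* forms token $j$ by applying a fixed nonzero linear map to finitely many pixels of $X(\cdot+Pj)$. Its width is arbitrary, and the same embedding is used for input and output.

**Theorem 5.** *For any window and any linear embedding, a layer that expresses the box filter has at least $n+1$ heads.*

**Proof.** Apply the layer to $\tau X$, divide by $\tau$, and let $\tau\to0$. The attention weights converge to $\operatorname{softmax}(b_h)$, so we may assume that they do not depend on the image.

Restrict to a channel on which the embedding is nonzero. Token 0 is then a nonzero vector $\phi$ of Laurent polynomials, and

$$f(w)\,\phi=\Big(\sum_h a_h(z)W_h\Big)\phi. \tag{1}$$

So $f(w)$ is an eigenvalue of the matrix in parentheses, over the field $\mathbb C(w)$. Let $\zeta$ be any $n$-tuple of $P$-th roots of unity. The substitution $w_i\mapsto\zeta_iw_i$ fixes the matrix, so $f(\zeta w)$ is also an eigenvalue. As $a_1\ne0$, each $f(\zeta w)/a_1$ is algebraic over

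$$\mathbb F=\mathbb C(a_2/a_1,\dots,a_H/a_1).$$

For $q\in Q$, Fourier inversion gives $w^q=P^{-n}\sum_\zeta\zeta^{-q}f(\zeta w)$. Thus $w^q/a_1$ is algebraic over $\mathbb F$, and so is each ratio $w_i=w^{t+e_i}/w^t$. The transcendence degree of $\mathbb F$ is therefore $n$. It is also at most $H-1$. ∎

#### 3.2.2 The overlap

**Theorem 6.** *Suppose that $H$ heads approximate convolution on $D$, for some window. Then:*

1. *$H\ge2$;*
2. *if $H\le n$, then $\omega(D)\ge kP^{n-1}$;*
3. *if $H\le n+1$, then $\omega(D)\ge k^2P^{n-2}$.*

Call a pixel $y$ *private* if it lies in exactly one set $D+Pj$, and call $o(y)=j$ its *owner*. Call the other pixels *shared*. They form at most $\omega(D)$ residue classes modulo $P\mathbb Z^n$. Since $D$ is finite, $o(y)-y/P$ is bounded. Put

$$S(D)=\{o(y): y\in D+Q\text{ is private}\}.$$

The next lemma turns the question about attention into one about geometry. It is proved in Appendix A.2.

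**Lemma 7.** *If $H$ heads approximate convolution on $D$, then $|S(D)|\le H$ and $|D+Q|\le H|D|$.*

Two pixels are *$\rho$-close* if their $\ell_\infty$ distance is at most $\rho$.

**Lemma 8.** *Let $1\le\rho\le P$ be an integer.*

*(a) If a nonzero linear form $\ell$ agrees on the owners of any two $\rho$-close private pixels, then $\omega(D)\ge\rho P^{n-1}$.*

*(b) If $\omega(D)<\rho^2P^{n-2}$, there are a triangulation of $\mathbb R^2$ and a continuous map $c:\mathbb R^2\to\mathbb R^n$, affine on each triangle, with two properties. The vertices of each triangle map to owners of pairwise $\rho$-close private pixels. Moreover, $\pi\circ c$ is onto for every linear $\pi:\mathbb R^n\to\mathbb R^2$ that is injective on $\operatorname{span}(e_1,e_2)$.*

**Proof.** (a) Choose $i$ with $\ell(e_i)\ne0$, and consider a line of pixels parallel to $e_i$. Suppose it has no $\rho$ consecutive shared pixels. Then successive private pixels on it are $\rho$-close, so $\ell(o(y))$ is constant along it. This contradicts the boundedness of $o(y)-y/P$. Each of the $P^{n-1}$ such lines modulo $P\mathbb Z^n$ therefore contains at least $\rho$ shared classes.

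(b) The slices $\mathbb Z^2\times\{x'\}$, for $x'\in[0,P)^{n-2}$, meet disjoint sets of residue classes. One slice meets fewer than $\rho^2$ shared classes. In that slice every block $x+[0,\rho)^2$ contains a private pixel. For $x\in\mathbb Z^2$, choose such a pixel and let $c(x)$ be its owner.

Split each unit square into two triangles and extend $c$ affinely. The blocks attached to the corners of a unit square lie in a square of $\rho+1$ pixels per side. This gives the first property.

For the second, write $\pi(c(x))=Lx+\eta(x)$, where $Lx=\pi(x/P,0)$ is invertible and $\eta$ is bounded and continuous. Given $v\in\mathbb R^2$, the map $x\mapsto L^{-1}(v-\eta(x))$ sends a large disc into itself. By Brouwer's theorem it has a fixed point, at which $\pi(c(x))=v$. ∎

**Proof of Theorem 6.** Part 1 follows from Lemma 7, since $|D+Q|>|D|$.

Write $S=S(D)$. Pairwise $k$-close pixels lie in a translate of $Q$, and every translate has the form $p+Pj+Q$ with $p\in D$. Consequently,

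$$\text{the owners of pairwise $k$-close private pixels lie in a translate of }S. \tag{2}$$

If $S$ lies in an affine hyperplane, then (2) and Lemma 8(a) give $\omega(D)\ge kP^{n-1}\ge k^2P^{n-2}$. By Lemma 7 this proves part 2. It also reduces part 3 to the case where $S=\{s_0,\dots,s_n\}$ is affinely independent.

Consider the $n$ linear forms dual to the basis $s_i-s_0$. Some two of them are independent on $\operatorname{span}(e_1,e_2)$; let $\pi$ be that pair. Then $\pi(S)$ is a translate of $T=\{(0,0),(1,0),(0,1)\}$.

Suppose $\omega(D)<k^2P^{n-2}$, and take $c$ from Lemma 8(b) with $\rho=k$. By (2), $\pi\circ c$ sends the vertices of each triangle into a translate of $T$. Its values at adjacent vertices differ by integer vectors, so its values at all vertices lie in one coset $v+\mathbb Z^2$. Its image is therefore contained in

$$v+\mathbb Z^2+\operatorname{conv}T.$$

This set misses $v+(2/3,2/3)$, contradicting surjectivity. ∎

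**Discussion.** Theorem 1 is optimal to the pixel, and Theorems 3 and 4 are optimal up to factors depending only on $n$. Together with Theorem 5 and the remark on the square, this proves the shifted columns of Table 1.

## 4 Convolution without a shift

We now return to the centered convention of Li et al. In this section $n=2$, $Q=[-r,r]^2$ and $P\ge2k=4r$.

**Theorem 9.** *Centered convolution can be expressed with seven heads and no overlap, with five heads and overlap $8r^2$, with four heads and overlap $O(rP)$, and with three heads and overlap $O(P^2)$.*

The patches are given in Appendix A.3. They duplicate, in turn, nothing, pixels near the corners of the grid, pixels near its edges, and the whole image. The next theorem shows that each increase is necessary.

**Theorem 10.** *Suppose that $H$ heads approximate centered convolution on $D$. If $H\le6$, then $\omega(D)\ge r^2$. If $H\le4$, then $\omega(D)\ge rP$. If three heads express it exactly, then $\omega(D)\ge P^2$.*

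**Proof.** If no pixel is private, then $\omega(D)\ge P^2$ and all three claims hold. Otherwise $0\in S=S(D)$, so $S_0=S\cap(-S)$ has odd size, at most $H$.

Let $y,y'$ be $r$-close private pixels. Then $y'-Po(y)\in D+Q$, so $o(y')-o(y)\in S$. By symmetry this difference lies in $S_0$.

If $H\le4$, then $S_0$ has at most three elements and lies on a line through the origin. Lemma 8(a) gives $\omega(D)\ge rP$.

If $\omega(D)<r^2$, the map $c$ of Lemma 8(b) is onto, so some triangle has three non-collinear owners. Their six differences are distinct and nonzero. Hence $H\ge|S_0|\ge7$.

Finally, suppose that three heads express the box filter and that $p\in D$ is private. Let $\mathcal U=\operatorname{span}\{w^y:y\in D\}$ and $\mathcal A=\operatorname{span}(a_1,a_2,a_3)$. Write $\mathcal A\mathcal U$ for the span of their products. Separating (1) into residue classes gives $w^q\mathcal U\subseteq\mathcal A\mathcal U$ for every $q\in Q$. Every integer vector is a sum of elements of $Q$, so

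$$z^jw^p\in\mathbb R[a_1,a_2,a_3]\,\mathcal U\qquad\text{for all }j\in\mathbb Z^2.$$

As $p$ is the only point of $D$ in its class, we get $z^j\in\mathbb R[a_1,a_2,a_3]$. Likewise, $q=0$ gives $1\in\mathcal A$.

The algebra $\mathbb R[z_1^{\pm1},z_2^{\pm1}]$ is therefore generated by two elements. Its transcendence degree is two, so they are algebraically independent and it is a polynomial ring. But a polynomial ring has only constant units, whereas $z_1$ is a unit. This contradiction proves the last claim. ∎

With Theorems 4, 5 and 6(1), this completes Table 1.

**Limitations.** The overlap bounds concern tokens made of pixels, and the model has no absolute positional encoding. The lower bounds for approximation use kernels with many channels. The weights in Theorem 4 grow without bound as the error tends to zero. On a finite picture the constructions need padding tokens at the border. We make no claim about training.

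## 5 Related Work and Discussions

### 5.1 Head counts for self-attention layers

The closest work is Li et al. (2021), which extends Cordonnier et al. (2020). Their bound of nine heads concerns square patches and a centered window, and Lemma 7 recovers it for approximation as well. Our results optimize over the patch itself. Yu et al. (2025) and Hsu and Xu (2026) study the number of heads needed for other approximation and multi-task problems. We know of no earlier trade-off between heads and patch shape.

### 5.2 Coverings, partitions and approximate computation

Hexagonal and brick partitions have six neighbours per cell, and partition shapes have long been compared for parallel stencil computations (Reed et al., 1987). Our seven-head patch uses this familiar idea.

The inclusion $D+Q\subseteq D+PS$ is a lattice relative of covering a convex body by translates of its interior. There a parallelogram needs four translates and a triangle needs three (Levi, 1955). Sets satisfying such inclusions also occur as invariant regions of error diffusion (Adler et al., 2014). Lemma 8 is in the spirit of Lebesgue's covering theorem.

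The gap between Theorems 4 and 5 parallels the gap between tensor rank and border rank (Bini et al., 1979). The use of Tverberg's theorem in Appendix A.2 comes from the construction of quantum codes by Knill, Laflamme and Viola (2000).

## 6 Conclusion

When the patch may be chosen, exact $n$-dimensional convolution costs $n+1$ heads and approximate convolution costs two. For images, three heads require precisely $(K-1)^2$ duplicated pixels per patch, however large the stride. It remains open whether general linear embeddings can reduce this overhead.

## Appendix A: Deferred proofs

The *cell* of a pixel $x$ is $\lfloor x/P\rfloor$, taken coordinatewise. Its *depth* is

$$\delta(x)=\min_i\min(\bar x_i,\,P-1-\bar x_i),$$

where $\bar x\in B$ is its residue. Depth is periodic and 1-Lipschitz in $\ell_\infty$. A step of length at most $\delta(x)$ does not change the cell. For an integer $a\ge0$, at most $2naP^{n-1}$ pixels of a cell have depth less than $a$.

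### A.1 Proof of Theorem 4

**What two heads can read.** Fix distinct offsets $s_0=0,s_1,\dots,s_M$. Call a pixel $y$ *reachable* if $y\in D$, or if for some $l\ge1$ and some $p$,

$$y=p+Ps_l,\qquad p+Ps_i\in D\quad(0\le i<l). \tag{3}$$

Let the first head attend to offset 0. Let the second give weight $\varepsilon^l/Z$ to $s_l$ for $1\le l\le M$, where $Z$ normalizes the weights. At position $p\in D$ it returns $Y(p)=Z^{-1}\sum_{l\ge1}\varepsilon^lX(p+Ps_l)$. Under (3),

$$\varepsilon^{-l}\Big(ZY(p)-\sum_{1\le i<l}\varepsilon^iX(p+Ps_i)\Big)=X(y)+O(\varepsilon)$$

uniformly on bounded images. The left side is linear in the outputs of the two heads. It therefore suffices to make every pixel of $D+Q$ reachable.

**The patch.** List the sign vectors in $\{\pm1\}^n$ as $\sigma_1,\dots,\sigma_{2^n}$, and put $m=2^{n+1}$. Enumerate $[-m,m]^n$ as $s_0=0,s_1,\dots,s_M$, with $s_l=l\sigma_l$ for $1\le l\le2^n$. Define

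$$\lambda(x)=\max\big(0,\,M-\lfloor\delta(x)/k\rfloor\big),\qquad D=\big\{x:\lfloor x/P\rfloor\in\{s_0,\dots,s_{\lambda(x)}\}\big\}.$$

This set contains $B$. Its other points lie in $M$ cells and have depth less than $Mk$. Thus $\omega(D)\le2nM^2kP^{n-1}$, and $M$ depends only on $n$.

**Reachability.** Let $x\in D$, $q\in Q$ and $y=x+q\notin D$. Write $y=\bar y+Pj$.

Suppose that $x$ and $y$ have the same cell. Since $\lambda(x)\le\lambda(y)+1$, we must have $j=s_l$ with $l=\lambda(y)+1$. Then (3) holds with $p=\bar y$.

Otherwise $\delta(y)<k$, so $\lambda(y)=M$. Also $\|j\|_\infty\le m+1$. Choose $l\le2^n$ so that $\sigma_l$ gives the signs of $j$, counting zero as positive. Then

$$\|j-s_l\|_\infty\le\max(m+1-l,\,l)=m+1-l.$$

For $0\le i<l$ we have $\|s_i\|_\infty=i$, so $\|j-s_l+s_i\|_\infty\le m$. Hence (3) holds with $p=y-Ps_l$. ∎

**Remark.** For $Q=[0,k]^2$ and $P\ge3k$ there is a much smaller patch:

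$$D=B\cup\big([0,2P+k)\times[0,k)\big)\cup\big([P,P+2k)\times[0,2k)\big).$$

Take $s_1=e_1$ and $s_2=e_2$. A point of $D+Q$ outside $D\cup(D+Pe_1)$ equals $p+Pe_2$ with $p\in[0,P+k)\times[0,k)$. Both $p$ and $p+Pe_1$ lie in $D$, so this point is reachable. The overlap is $kP+3k^2$, against the lower bound $kP$.

### A.2 Proof of Lemma 7

We first find a subspace of channels on which the attention weights can be held fixed.

**Step 1: a subspace on which all scores are inner products.** Fix integers $T,R\ge1$. We claim that if $C$ is large enough in terms of $T$ and $R$, then any $T$ bilinear forms $\beta$ on $\mathbb R^C$ admit orthonormal vectors $u_1,\dots,u_R$ and numbers $\lambda_\beta$ with

$$\beta(u_i,u_j)=\lambda_\beta\mathbf 1_{i=j}.$$

Choose $(R-1)(T+1)+1$ orthonormal vectors $v_l$ with $\beta(v_l,v_{l'})=0$ for all $\beta$ and all $l\ne l'$. This can be done successively, since each chosen vector imposes at most $2T+1$ linear conditions on later ones.

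Tverberg's theorem (1966) states that any $(R-1)(T+1)+1$ points of $\mathbb R^T$ can be split into $R$ groups whose convex hulls share a point. Apply it to the points $(\beta(v_l,v_l))_\beta$. Let $\theta_l$ be the convex weights representing the common point within each group. The vectors $u_i=\sum_{l\in\text{group }i}\sqrt{\theta_l}\,v_l$ prove the claim.

**Step 2: freezing the attention.** Take $T=H|D|^2$, $R=|D|+1$, and $C$ as in Step 1. Choose a layer approximating the $C$-channel box filter with error $\varepsilon<1/(R\sqrt C)$. Its scores at token 0 are

$$b_h(j)+\sum_{p,p'\in D}\beta_{h,p,p'}\big(X(p),X(p'+Pj)\big),$$

where the $T$ forms are the blocks of the matrices $M_h$. Apply Step 1 to these forms.

Call $X$ a *test image* if its values lie in the Euclidean unit ball of $\operatorname{span}(u_1,\dots,u_R)$ and

$$\langle X(p),X(y)\rangle=\mathbf 1_{p=y}\qquad(p\in D,\ y\in\mathbb Z^n).$$

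All test images produce the same attention weights at token 0. Freeze these weights, and denote their polynomials by $a_h$. Let $E$ be the linear map given by the frozen layer minus the convolution, at token 0. Then $\|EX\|_\infty\le\varepsilon$ on test images.

Let $\psi$ be a scalar image bounded by 1. If it vanishes on $D$, then $\psi u_1$ is half the difference of two test images: place $u_2,\dots,u_R$ on $D$ and $\pm\psi u_1$ elsewhere. The image equal to $u_1$ at a single $p\in D$ and zero elsewhere is also such a half-difference: place $\pm u_1$ at $p$, distinct vectors $u_i$ with $i\ge2$ on the rest of $D$, and zero outside $D$. By linearity,

$$\|E(\psi u_1)\|_\infty\le R\varepsilon\qquad\text{whenever }\|\psi\|_\infty\le1.$$

**Step 3: counting dimensions.** Let $\mathcal A=\operatorname{span}(a_1,\dots,a_H)$. Feed $\psi u_1$ to the frozen layer, and take the inner product of its output at position $p\in D$ with $u_1$. This is a functional of $\psi$, represented by a polynomial

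$$F_p\in\sum_{p'\in D}w^{p'}\mathcal A.$$

By Step 2, $\|F_p-fw^p\|_1\le\sqrt C\,R\varepsilon<1$, where the norm is taken on coefficients.

For $y=p+q\in D+Q$, keep only the terms whose exponents are congruent to $y$ modulo $P\mathbb Z^n$. Of $fw^p$, only $w^y$ remains. We obtain

$$G_y\in\sum_{p'\in D,\ p'\equiv y}w^{p'}\mathcal A,\qquad \|G_y-w^y\|_1<1.$$

Polynomials $G_i$ within distance less than 1 of distinct monomials $m_i$ are linearly independent. Indeed, a nontrivial relation $\sum c_iG_i=0$ would give $\|c\|_1=\|\sum c_i(m_i-G_i)\|_1<\|c\|_1$. The $G_y$ lie in a space of dimension at most $H|D|$, so $|D+Q|\le H|D|$.

If $y$ is private, the sum has the single term $p'=y-Po(y)$. Then $w^{-p'}G_y\in\mathcal A$ is within distance less than 1 of $z^{o(y)}$. Hence $|S(D)|\le\dim\mathcal A\le H$. ∎

### A.3 Proof of Theorem 9

In each case we verify the inclusion in Lemma 2.

**Seven heads.** Let $\Gamma=[0,r)^2$ and $D=(B\setminus\Gamma)\cup(\Gamma+Pe_1)$. Its translates by $P\mathbb Z^2$ tile the plane. The set of $j$ for which $D+Q$ meets $D+Pj$ is symmetric about 0. It lies in $[-1,1]^2$, because $D\subseteq[0,P+r)^2$.

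Every point of $D+(P,P)$ has both coordinates at least $P$ and one coordinate at least $P+r$. It therefore lies neither in $B+Q$ nor in $\Gamma+Pe_1+Q$. This excludes $j=\pm(1,1)$ and leaves seven offsets.

**Five heads.** Put

$$I=[-r,P+r),\qquad I_1=[0,r)\cup[P-r,P),\qquad I_2=[r,2r)\cup[P-2r,P-r).$$

Let $D=B\cup(I\times I_1)\cup(I_2\times I)$, which has overlap $8r^2$, and let $S=\{0,\pm e_1,\pm e_2\}$.

The set $D+Q$ lies in nine cells, five of which make up $B+PS$. By reflection symmetry it remains to check the cell $[P,2P)^2$. The set $(I_2\times I)+Q$ misses this cell. The rest of $D+Q$ meets it only within $[P,P+2r)\times[P,P+r)$. The left half of this rectangle lies in $(I\times I_1)+Pe_2$, and the right half lies in $(I_2\times I)+Pe_1$.

**Three heads.** Let $S_3=\{e_1,e_2,-e_1-e_2\}$. Its convex hull is

$$\Sigma=\{x\in\mathbb R^2:\ x_1+x_2\le1,\ \ x_1-2x_2\le1,\ \ x_2-2x_1\le1\}.$$

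Let $D_3=2P\Sigma\cap\mathbb Z^2$, so that $B\subseteq D_3\subseteq[-2P,2P]^2$. Since $Q\subseteq3r\Sigma\subseteq P\Sigma$, each $y\in D_3+Q$ equals $P\sum_{s\in S_3}\theta_ss$ with $\theta_s\ge0$ and $\sum\theta_s=3$. Some $\theta_s$ is at least 1, and then $y-Ps\in D_3$.

**Four heads.** Take $S=S_3\cup\{0\}$. Every $j\in\mathbb Z^2$ is a sum of elements of $S_3$; let $g(j)$ be the least number of terms. Put $G(x)=g(\lfloor x/P\rfloor)$, and let $M$ be the maximum of $g$ on $[-2,2]^2$. This is an absolute constant, and $G\le M$ on $D_3$. Define

$$\varphi(x)=\max\Big(0,\ M+1-\Big|\frac{\delta(x)}r-M-1\Big|\Big),$$

$$D=\{x:G(x)\le\varphi(x)\}\ \cup\ \{x\in D_3:\delta(x)\le Mr\}.$$

This set contains $B$. Its other points lie in boundedly many cells and have depth at most $(2M+1)r$. Thus $\omega(D)=O(rP)$.

Let $x\in D$ and $y\in x+Q$. There are three cases.

- **$x$ lies in the second set.** Choose $s\in S_3$ with $y'=y-Ps\in D_3$. Then $\delta(y')\le(M+1)r$. Either $\delta(y')\le Mr$, or $\varphi(y')\ge M\ge G(y')$. In both cases $y'\in D$.
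- **$x$ lies only in the first set, and $G(x)=0$.** Then $x\in B\subseteq D_3$, so $\delta(x)>Mr\ge r$. Hence $y\in B$.
- **$x$ lies in the first set, and $G(x)\ge1$.** Then $\varphi(x)\ge1$, so $\delta(x)\ge r$ and $y$ has the same cell as $x$. For a suitable $s\in S_3$,
$$G(y-Ps)\le G(x)-1\le\varphi(x)-1\le\varphi(y-Ps).$$
Hence $y-Ps\in D$.

Thus $D+Q\subseteq D+PS$. ∎
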